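# Componentwise Hölder Inference Is Near-Optimal for Contractive Plants With Hidden States

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust learning-based predictive control needs prediction error bounds that hold at every query. This article determines how small these bounds can be when only inputs and outputs are measured. The plants considered have one output, have known Hölder parameters, and contract at a known rate $\lambda$, possibly after output injection. For every data set and every query, the bound of componentwise Hölder kinky inference (CHoKI) is within a polylogarithmic factor of the best possible one. This holds even against methods that know a bound on the plant order, provided that this bound exceeds the true order by at least two and the Hölder constants have a fixed margin. For plants of any fixed order $n\ge2$ that contract without injection, the minimax error after $T$ samples is, up to constant factors, $\sqrt{\ln T}\exp(-\sqrt{2\ln(1/\lambda)\ln T/d})$, where $d$ is the sum of the reciprocal input exponents. CHoKI attains this rate. First-order plants admit a polynomial rate, but at order two no finite degree of smoothness restores one. For the same plants of order $n\ge2$, the minimax tracking regret is determined up to a factor $\sqrt{\ln T}$.**

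***Index Terms*—Fundamental limits, machine learning, nonlinear systems, predictive control, set membership identification.**

## I. Introduction

Many learning-based model predictive controllers (MPC) rely on a nonlinear autoregressive exogenous (NARX) predictor built from input–output records. Their guarantees follow from a bound on the prediction error that must hold for every admissible regressor [1]–[3]. In robust designs, this bound decides how much the constraints are tightened.

Lipschitz interpolation [4], nonlinear set membership [5], and kinky inference (KI) [6] supply such bounds, and are optimal when nothing but a continuity bound is known about the regression function. Manzano et al. [1] assigned a separate constant and exponent to each component of the regressor. The resulting method, *componentwise Hölder kinky inference* (CHoKI), gave much smaller bounds in their case study.

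However, more is usually known about the plant. The regressor is long only because it replaces an unmeasured state, whose dimension is often small. For regressors of fixed dimension, such as a measured state, errors decay as a power of the number of samples [7], [8]. One may therefore expect a method that exploits the order of the plant to give far better guarantees than a NARX method.

The available lower bounds do not settle this question. Incrementally stable plants have fading memory [9], [10]. Dahleh et al. [11] showed that worst-case identification of fading memory systems needs very long experiments. Pan et al. [12] computed the metric entropy of systems with exponentially fading Lipschitz memory, where the quantity $\ln^2(1/\varepsilon)$ already appears. These are the closest earlier results, and both concern classes with no limit on the order.

This article proves that a bound on the order gives almost no improvement, for plants that contract after output injection and have known Hölder parameters. If the constants have a margin and two spare states are allowed, the CHoKI bound is optimal up to a polylogarithmic factor *for every data set and every query* (Theorem 1). For plants that contract without injection, the minimax rate is found up to constant factors. It is the same for every order $n\ge2$, and it is slower than every power of the sample size (Theorem 2). Order two is the exact threshold, and finite smoothness does not remove the obstruction (Theorem 3).

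These results carry over to constraint tightening (Corollary 1) and, for plants that contract without injection, to closed-loop performance (Theorem 4). No controllability or observability is assumed. Prior knowledge of that kind defines smaller classes, to which the lower bounds need not apply.

The main tool is a contractive system with only two states that recognizes an arbitrary prescribed history. Its construction borrows the idea of separating sequences by a power series with a well-chosen multiplier, familiar from Bernoulli convolutions [13]. The sharp rate uses a contractive version of Moore's combination lock [14], a device also used in reinforcement learning [15]. The first-order result adapts Angluin's method for learning an automaton from words that reach all its states [16].

*Notation:* The shift of a sequence $w=(w_1,w_2,\dots)$ is $\sigma w=(w_2,w_3,\dots)$. We write $(t)_+=\max\{t,0\}$, and $\Gamma$ is the gamma function. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters of the class, not on the order, and may change from line to line.

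## II. Componentwise Hölder Inference With Hidden States

### A. Plants and Predictor

Let $u\in\mathcal U=[0,1]^m$ be the input, $y\in\mathbb R$ the output, and $v=(u,y)$. Fix $\lambda\in(0,1)$, constants $L_i>0$ and $L_y\ge0$, and exponents $p_i,p_y\in(0,1]$. Define the pseudometric

$$\rho(v,v')=\sum_{i=1}^m L_i|u_i-u_i'|^{p_i}+L_y|y-y'|^{p_y}.\tag{1}$$

*Definition 1:* The class $\mathcal S_n$ consists of the plants

$$x(k+1)=F(x(k),v(k)),\qquad y(k)=h(x(k)),\qquad x\in\mathbb R^n,\tag{2}$$

such that, in some norm and for all arguments,

$$\|F(x,v)-F(x',v')\|\le\lambda\|x-x'\|+\rho(v,v'),\tag{3a}$$

$$|h(x)-h(x')|\le\|x-x'\|.\tag{3b}$$

Adding an idle state gives $\mathcal S_n\subset\mathcal S_{n+1}$, and $\mathcal S_0$ consists of the constant outputs. If $L_y=0$, the plants are contractive, and $v$ is identified with $u$. If $L_y>0$, they may be unstable. For suitable parameters, the class contains any detectable linear plant, written in observer form, and any Lipschitz NARX model, with its scaled lags as the state.

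Let $\mathcal V=\mathcal U\times\mathcal Y$, where $\mathcal Y$ is a compact interval of admissible outputs, or $\mathcal V=\mathcal U$ if $L_y=0$. The regressor at time $k$ is $w(k)=(v(k-1),v(k-2),\dots)\in\mathcal W=\mathcal V^{\mathbb N}$. Regressors are compared by

$$D(w,w')=\sum_{j\ge1}\lambda^{j-1}\rho(w_j,w_j')\le R:=\frac{\Delta}{1-\lambda},\tag{4}$$

where $\Delta$ is the $\rho$-diameter of $\mathcal V$. This is the componentwise Hölder distance of [1], with constants that decay geometrically in the lag.

Let $X(w)$ be the limit, as $N\to\infty$, of the state reached by applying $w_N,\dots,w_1$ to a fixed initial state. The *NARX map* of the plant is $f=h\circ X$. A trajectory that is bounded in the past and has $v(k)\in\mathcal V$ satisfies $y(k)=f(w(k))$.

A data set $\mathcal D$ consists of the values of $f$ on a nonempty set $\mathcal W_{\mathcal D}\subset\mathcal W$. The CHoKI predictor is

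$$\hat f(q)=\frac12\inf_{w\in\mathcal W_{\mathcal D}}\big(f(w)+D(q,w)\big)+\frac12\sup_{w\in\mathcal W_{\mathcal D}}\big(f(w)-D(q,w)\big).\tag{5}$$

Its error is bounded by $r_{\mathcal D}(q)=\inf_{w\in\mathcal W_{\mathcal D}}D(q,w)$, as the following standard lemma records. The proofs for this section are in the appendix.

*Lemma 1:* For every plant in $\mathcal S_n$, the limit $X(w)$ exists and does not depend on the initial state. Moreover, $\|X(w)-X(w')\|\le D(w,w')$ and $|\hat f(q)-f(q)|\le r_{\mathcal D}(q)$.

*Remark 1:* Truncating (4) after $M$ lags gives a finite-memory predictor as in [1], and changes $\hat f$ by at most $\lambda^MR$. Errors of size at most $\bar e$ in the values $f(w)$ change it by at most $\bar e$. The lower bounds below are proven for exact measurements, so they also hold under worst-case bounded noise.

### B. Optimality for Every Data Set

A plant is *consistent* with $\mathcal D$ if its NARX map takes the recorded values on $\mathcal W_{\mathcal D}$. Let $\operatorname{rad}_n(q)$ be half the diameter of the set of outputs at $q$ of all consistent plants in $\mathcal S_n$. This is the smallest error that any method can guarantee at $q$ from the data and the knowledge that the plant lies in $\mathcal S_n$.

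A state of fixed dimension cannot store a long regressor. It can, however, detect whether the regressor is close to one prescribed sequence.

*Lemma 2 (Two states recognize any history):* There are $c,\beta>0$, depending only on $\lambda$, with the following property. For every $q\in\mathcal W$ and $r\in(0,R]$, there is a transition map on $\mathbb R^2$ that satisfies (3a) in the maximum norm and whose state map $\xi$ satisfies

$$D(w,q)\ge r\quad\Longrightarrow\quad\|\xi(w)-\xi(q)\|_\infty\ge\delta(r):=\frac{c\,r}{\ln^\beta(3R/r)}.$$

*Theorem 1:* Let the data be generated by a plant in $\mathcal S_n$, $n\ge0$, whose output map has Lipschitz constant $\theta<1$ in the norm of (3). For every data set, every query $q$ with $r=r_{\mathcal D}(q)>0$, and every $n'\ge n+2$,

$$(1-\theta)\frac{c\,r}{\ln^\beta(3R/r)}\le\operatorname{rad}_{n'}(q)\le r,\tag{6}$$

where $c$ and $\beta$ depend only on $\lambda$.

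The data may come from any open-loop or closed-loop experiment, and the true plant may be linear. The upper bound is attained by (5), which makes no use of the order.

*Remark 2:* After rescaling the norm, $\theta<1$ means that the constants in (1) overestimate valid ones by the factor $1/\theta$. Some margin is necessary. For the plant $x^+=\lambda x+u$, $y=x$, with $\rho=|u-u'|$, the two constant regressors $0$ and $1$ determine $f$ everywhere. Whether the logarithm in (6) can be removed is left open.

### C. Minimax Rate

In this subsection $L_y=0$. A *learner* starts with the plant at rest, that is, at the regressor $(0,0,\dots)$. In each of $T$ steps, it applies an input or resets the plant to rest. It reads all outputs exactly, and its choices may be adaptive and random. It then returns a predictor $\tilde f$. The minimax error is

$$\mu_n(T)=\inf_{\text{learners}}\ \sup_{\text{plants in }\mathcal S_n}\ \sup_{q\in\mathcal W}\ \mathbb E|\tilde f(q)-f(q)|.$$

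Define

$$a=\ln\frac1\lambda,\quad d=\sum_{i=1}^m\frac1{p_i},\quad J_T=\sqrt{\frac{2\ln T}{ad}},\quad\omega(T)=\lambda^{J_T}=e^{-\sqrt{2a\ln T/d}}.\tag{7}$$

Let $\mathcal G_t\subset\mathcal U$ be the grid of cell midpoints with $\lceil\lambda^{-t/p_i}\rceil$ equal cells in coordinate $i$. It has at most $2^m\lambda^{-td}$ points, and every input is within $\rho$-distance $\Delta\lambda^t$ of it. The *graded experiment of depth $M$* applies all the words of $\mathcal G_0\times\dots\times\mathcal G_{M-1}$ in succession, each from left to right. Recent lags are thus sampled finely and old ones coarsely.

*Theorem 2:* Let $L_y=0$. For all $n\ge2$ and all sufficiently large $T$,

$$c\sqrt{\ln T}\,\omega(T)\le\mu_n(T)\le C\sqrt{\ln T}\,\omega(T).\tag{8}$$

CHoKI attains the upper bound at all queries simultaneously, with a graded experiment and no resets.

Equivalently, accuracy $\varepsilon$ takes $\exp\big((1+o(1))\,d\ln^2(1/\varepsilon)/(2a)\big)$ samples, whether the order is two or unrestricted.

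*Remark 3:* The slow rate is due to the hidden state. Suppose that $x$ is measured and the norm is known. A breadth-first search can keep a maximal $\eta$-separated set of the states found at each of $O(\ln(1/\eta))$ depths, and try a grid of inputs from each. By (3a), this gives error $O(\eta)$ with $O(\eta^{-n-d}\ln^2(1/\eta))$ samples.

*Remark 4:* The componentwise weights matter. Let all $p_i=1$. The usual KI bound with $M$ lags has the form $L\eta+\tau$, where $L$ is a single constant for the maximum norm, $\eta$ is the fill distance, and $\tau$ covers the omitted lags. Validity for the plant $x^+=\lambda x+\sum_iL_iu_i$, $y=x$, requires $\tau\ge\lambda^MR$ and $L+\tau\ge R$. Since $\eta\ge\frac12(T+1)^{-1/(mM)}$, this bound is at least $\frac R2e^{-\sqrt{a\ln(T+1)/m}}$ for every $M$. It therefore needs $T^{2-o(1)}$ samples to match what CHoKI guarantees with $T$.

*Theorem 3:* Let $L_y=0$ and let $T$ be sufficiently large.

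1) A deterministic learner with resets achieves $\mu_1(T)\le CT^{-1/(14d)}$.
2) Let all $p_i=1$ and fix an integer $\nu\ge2$. Restrict $\mathcal S_2$ to plants that satisfy (3) in the maximum norm and have $C^\infty$ maps whose partial derivatives of orders $2,\dots,\nu$ are bounded by one. The minimax error is still at least $\exp(-C_\nu\sqrt{\ln T})$.

The exponent in part 1 is not optimized. It suffices to show that $n+2$ cannot be replaced by $n+1$ in Theorem 1. Indeed, on the zero plant that learner collects data for which $\operatorname{rad}_1\le CT^{-1/(14d)}$ at every query. By the proof of Theorem 2, any $T+1$ regressors leave a query with $r_{\mathcal D}(q)\ge c\,\omega(T)$.

## III. Consequences for Robust MPC

### A. Constraint Tightening

Consider the constraint $y\le\bar y$. A CHoKI-based controller can enforce it at a regressor $q$ through the test $\hat f(q)+r_{\mathcal D}(q)\le\bar y$. No valid test accepts a much smaller distance to the constraint.

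*Corollary 1:* Let the hypotheses of Theorem 1 hold. If the constraint holds at $q$ for every consistent plant in $\mathcal S_{n+2}$, then $\bar y-f(q)\ge(1-\theta)\delta(r)$. Conversely, the CHoKI test is passed whenever $\bar y-f(q)\ge2r$.

*Proof:* The proof of Theorem 1 constructs a consistent plant with output $f(q)+(1-\theta)\delta(r)$ at $q$. The converse follows from Lemma 1. ■

When $L_y=0$, the planned inputs determine all future regressors, so the corollary applies at every step of the prediction horizon.

For possibly unstable plants, the graded experiment may be inadmissible. If the data are updated online, the same rate holds on average under any control law that keeps the signals admissible. The output lags do not increase $d$.

*Proposition 1:* Let $L_y\ge0$ and $p_y=1$. Consider a trajectory of a plant in $\mathcal S_n$ that is bounded in the past and has $v(k)\in\mathcal V$ for all $k$. For large $T$, the online bounds $r_k=\min_{0\le i<k}D(w(k),w(i))$ satisfy

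$$\frac1T\sum_{k=1}^Tr_k\le C_n\sqrt{\ln T}\,\omega(T).$$

*Proof:* Let $\mathcal H_t$ be a maximal $\lambda^t$-separated subset of $X(\mathcal W)$, a set of diameter at most $R$. Label time $k$ by the points of $\mathcal H_t$ and $\mathcal G_t$ nearest to $x(k-M+t)$ and $u(k-M+t)$, for $t=0,\dots,M-1$.

By (3) and $p_y=1$, the two points at stage $t$ locate the next state within $C\lambda^t$. A volume comparison then leaves at most $C^n$ choices in $\mathcal H_{t+1}$, and also gives $|\mathcal H_0|\le C^n$. Hence there are at most $N_M=\exp(adM^2/2+C_nM)$ labels.

The regressors at two times with the same label are within $CM\lambda^M$ of each other. Thus $\sum_kr_k\le RN_M+CTM\lambda^M$. For $M=\lfloor J_T\rfloor-B$, with $B$ a positive integer,

$$\ln T-\frac{ad}2M^2=\frac{ad}2(J_T-M)(J_T+M)\ge adBM.\tag{9}$$

A large constant $B$ gives $N_M\le T\lambda^M$, and the claim follows. ■

### B. Closed-Loop Performance

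A controller need not identify the whole plant, so the lower bound in (8) does not by itself limit performance. The next theorem shows that the obstruction remains.

Let the stage cost satisfy $|\ell(y,u)-\ell(y',u')|\le|y-y'|+\rho(u,u')$. The *regret* is the expectation of $\sum_{k=0}^{T-1}\ell(y(k+1),u(k))$ minus the minimum of this sum over all input sequences, both starting from rest.

*Theorem 4:* Let $L_y=0$ and let $T$ be sufficiently large.

1) A graded experiment, followed by minimization of the CHoKI-predicted cost over the remaining horizon, has regret at most $CT\sqrt{\ln T}\,\omega(T)$ on every plant in every $\mathcal S_n$.
2) For $\ell=|y-y^{\rm ref}|$, every controller, possibly randomized, has regret at least $cT\omega(T)$ on some plant in $\mathcal S_2$.

The proof is in the appendix. In particular, no controller guarantees regret $O(T^{1-\epsilon})$ on $\mathcal S_2$ for any $\epsilon>0$.

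## IV. Case Study

This section analyzes the second-order plant behind the lower bounds of Theorems 2 and 4. Let $L_y=0$ and $b_0=(1,0,\dots,0)$. Choose $b_1,\dots,b_J$ in $\mathcal U'=\{u\in\mathcal U:u_1\le1/2\}$, and set

$$\gamma=L_12^{-p_1},\qquad\alpha=\gamma\frac{1-\lambda}{1+\lambda},\qquad g_j(z,s)=\min\{s,\ \alpha\lambda^j-|z-\gamma\lambda^j|\}.$$

Note that $\rho(b_j,b_0)\ge\gamma$ for $j\ge1$. The plant is

$$\begin{aligned}
z^+&=\max\{\lambda z,\ \gamma-\rho(u,b_0)\},\\
s^+&=\max\Big\{0,\ \alpha-\rho(u,b_0),\ \max_{1\le j\le J}\big[\lambda g_{j-1}(z,s)-\rho(u,b_j)\big]\Big\},\\
y&=(g_J(z,s))_+.
\end{aligned}\tag{10}$$

The state $z$ is a clock started by $b_0$. The state $s$ stays positive only while the inputs follow $b_1,b_2,\dots$ closely.

*Lemma 3:* The plant (10) belongs to $\mathcal S_2$, and $0\le f\le\alpha\lambda^J$. The inputs $b_0,\dots,b_J$ produce the output $\alpha\lambda^J$ after any history. If $b_1,\dots,b_J$ are independent and uniform on $\mathcal U'$, then for every fixed $w$,

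$$\Pr\{f(w)>0\}\le P_J:=\frac{A^J\lambda^{dJ(J+1)/2}}{\Gamma(1+dJ)},\tag{11}$$

where $A=2\prod_i2\Gamma(1+1/p_i)(\alpha/L_i)^{1/p_i}$.

*Proof:* Maxima and minima preserve Lipschitz bounds, so (3) holds in the maximum norm. The rectangle $[0,\gamma]\times[0,\alpha]$ is invariant and hence contains $X(\mathcal W)$. The open intervals $I_j=(\lambda^j(\gamma-\alpha),\lambda^j(\gamma+\alpha))$ are disjoint, because $\lambda(\gamma+\alpha)=\gamma-\alpha$. Also, $g_j>0$ implies $z\in I_j$. It follows that $b_0$ sends the rectangle to $(\gamma,\alpha)$, and that $b_j$ sends $\lambda^{j-1}(\gamma,\alpha)$ to $\lambda^j(\gamma,\alpha)$.

Now suppose that $g_j(z^+,s^+)>0$ with $j\ge1$, so that $z^+\in I_j$ and $s^+>0$. The term $\alpha-\rho(u,b_0)$ cannot be positive, since this would give $z^+>\gamma-\alpha$. Thus $s^+=\lambda g_{i-1}(z,s)-\rho(u,b_i)$ for some $i$. Then $\lambda z\in I_i$ and $\gamma-\rho(u,b_0)\le\rho(u,b_i)<\alpha\lambda^i$. Hence $z^+\in I_i$, so $i=j$ and

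$$0<g_j(z^+,s^+)\le\lambda g_{j-1}(z,s)-\rho(u,b_j).$$

Apply this for $j=J,\dots,1$ and use $g_0\le\alpha$. It follows that $f(w)>0$ implies

$$\sum_{j=1}^J\lambda^{-j}\rho(w_{J+1-j},b_j)<\alpha.$$

The density of $(b_1,\dots,b_J)$ is $2^J$. By Dirichlet's formula, the set $\{\sum_l|t_l|^{p_l}<1\}$ has volume $\prod_l2\Gamma(1+1/p_l)/\Gamma(1+\sum_l1/p_l)$. Rescaling the $mJ$ coordinates gives (11). ■

Give a learner the plant (10) with random $b_1,\dots,b_J$ and a random sign on the output. The $T+1$ regressors that it would visit on the zero plant are independent of these choices. With probability at least $1-(T+1)P_J$, the output vanishes at all of them. In that event the learner sees only zeros and returns the same predictor for both signs. Averaging over the sign at the query $(b_J,\dots,b_0,0,\dots)$ gives

$$\mu_2(T)\ge\alpha\lambda^J\big(1-(T+1)P_J\big).\tag{12}$$

For example, take $m=1$, $L_1=p_1=1$, $\lambda=1/2$, and $J=10$. Then $\alpha\lambda^J=1/6144$ and $P_J=(2/3)^{10}2^{-55}/10!<1.4\cdot10^{-25}$. Even $10^{24}$ noise-free samples cannot guarantee an error of $10^{-4}$ for second-order plants whose state deviations halve at every step.

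## Appendix

*Proof of Lemma 1:* Starting from $x$, the states obtained with $N$ and $N+1$ entries of $w$ differ by at most $\lambda^N\sup_{v\in\mathcal V}\|F(x,v)-x\|$. Replacing $x$ by $x'$ changes the former by at most $\lambda^N\|x-x'\|$. Hence $X$ is well defined and $X(w)=F(X(\sigma w),w_1)$. Iterating (3a) gives the bound on $X$. By (3b), $f(q)$ lies between the supremum and the infimum in (5), and these differ by at most $2r_{\mathcal D}(q)$. ■

For $q\in\mathcal W$ and $K\ge2$, let $\bar q=(q_1,\dots,q_K,q_K,q_K,\dots)$ and $\mathcal Q=\{\sigma^j\bar q:j\ge0\}$. The set $\mathcal Q$ has at most $K$ elements and is invariant under $\sigma$. Its elements agree from position $K$ on. Also, $D(q,\bar q)\le\lambda^KR$. The inequality $(1-1/K)^K\ge1/4$ is used twice below.

*Lemma 4 (A scalar filter separates $\mathcal Q$):* There are $\zeta\in[\lambda(1-1/K),\lambda]$ and a real function $\psi$ with $|\psi(v)-\psi(v')|\le\rho(v,v')$ such that $Z(w)=\sum_{j\ge1}\zeta^{j-1}\psi(w_j)$ satisfies

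$$D(w,w')\le H|Z(w)-Z(w')|,\qquad w,w'\in\mathcal Q.$$

Here $H=CK^{\beta_0}\ge1$, and $C,\beta_0$ depend only on $\lambda$.

*Proof:* Number the unordered pairs of $\mathcal Q$ at positive distance by $k=1,\dots,E$, where $E\le K^2/2$. If $E=0$, there is nothing to prove. For the $k$th pair, write $\Lambda_k(\psi)=Z(w)-Z(w')$, which is linear in $\psi$.

*Step 1: a function for each pair.* Choose $j<K$ such that $\eta=\rho(w_j,w_j')$ satisfies $\lambda^{j-1}\eta\ge D(w,w')/K$. The $K$ numbers $\rho(q_i,w_j)$, $i\le K$, include $0$ and $\eta$. Hence two consecutive ones in $[0,\eta]$, say $t$ and $t+g$, have $g\ge\eta/K$. Set

$$\psi_k(v)=\min\{g,(\rho(v,w_j)-t)_+\}.$$

This function is 1-Lipschitz for $\rho$. It takes only the values $0$ and $g$ on $q_1,\dots,q_K$, and it separates $w_j$ from $w_j'$. Therefore

$$\Lambda_k(\psi_k)=\pm g\,\zeta^l\,\Phi_k(\zeta),\qquad l\le j-1,$$

where $\Phi_k$ is a polynomial with coefficients in $\{-1,0,1\}$ and $\Phi_k(0)=1$.

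*Step 2: a multiplier for all pairs.* Fix $\lambda<R_1<R_2<1$, depending only on $\lambda$. On $|z|\le R_2$, we have $|\Phi_k|\le B_0=1/(1-R_2)$. By Jensen's formula, $\Phi_k$ has at most $N=\lceil\ln B_0/\ln(R_2/R_1)\rceil$ zeros $z_i$ in $|z|\le R_1$, counted with multiplicity.

Let $G=\Phi_k/\prod_i(z-z_i)$. Then $|G(0)|\ge1$, and the maximum principle gives $|G|\le B_1=B_0(R_2-R_1)^{-N}$ on $|z|\le R_2$. The function $\ln(B_1/|G|)$ is nonnegative and harmonic in $|z|<R_1$, and is at most $\ln B_1$ at the origin. Harnack's inequality gives $|G|\ge c_0$ on $|z|\le\lambda$, with $c_0>0$ depending only on $\lambda$.

Put $\tau=\lambda/(2NK^3)$. The real numbers within $\tau$ of one of these zeros, over all $k$, have total length at most $2\tau NE\le\lambda/(2K)$. Some $\zeta\in[\lambda(1-1/K),\lambda]$ avoids them. For this $\zeta$, we have $|\Phi_k(\zeta)|\ge c_0\tau^N$ and $\zeta^l\ge\lambda^{j-1}/4$. Thus, for every pair,

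$$|\Lambda_k(\psi_k)|\ge\frac{c_0\tau^N}{4K^2}D(w,w').$$

*Step 3: a function for all pairs.* Let $\psi=E^{-1}\sum_kt_k\psi_k$, with $t_k$ independent and uniform on $[-1,1]$. This function is 1-Lipschitz. Conditioning on the other coefficients shows that

$$\Pr\{|\Lambda_k(\psi)|<|\Lambda_k(\psi_k)|/(2E^2)\}\le1/(2E).$$

Some choice avoids all $E$ events. The lemma follows with $\beta_0=3N+6$. ■

*Proof of Lemma 2:* Take $\zeta,\psi$ from Lemma 4, with $K$ to be chosen, and let $\kappa=\lambda/K$. Define

$$z^+=\zeta z+\psi(v),\qquad s^+=(\lambda-\kappa)s+\kappa\phi(z,v),$$

$$\phi(z,v)=\min_{\bar w\in\mathcal Q}\big(|z-Z(\sigma\bar w)|+\rho(v,\bar w_1)\big).$$

This map satisfies (3a) in the maximum norm. Its state map is $\xi=(Z,S)$, where

$$S(w)=\kappa\sum_{j\ge1}(\lambda-\kappa)^{j-1}e_j,\qquad e_j=\phi(Z(\sigma^jw),w_j).$$

In particular, $S(\bar q)=0$.

Fix any $w\in\mathcal W$, and let $\bar w^j\in\mathcal Q$ attain the minimum that defines $e_j$. Then $|Z(\sigma^jw)-Z(\sigma\bar w^j)|\le e_j$. One step of the filter also gives $|Z(\sigma^{j-1}w)-Z(\bar w^j)|\le e_j$. Combining the first bound at $j$ with the second at $j+1$, Lemma 4 yields

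$$D(\sigma\bar w^j,\bar w^{j+1})\le H(e_j+e_{j+1}).$$

Consequently, $D_j=D(\sigma^{j-1}w,\bar w^j)$ satisfies

$$D_j=\rho(w_j,\bar w_1^j)+\lambda D(\sigma^jw,\sigma\bar w^j)\le e_j+\lambda H(e_j+e_{j+1})+\lambda D_{j+1}.$$

The factor $H$ does not multiply $D_{j+1}$, so it does not compound. Iterating $K$ times gives

$$D_1\le3H\sum_{j=1}^{K+1}\lambda^{j-1}e_j+\lambda^KR.$$

The sum is at most $4S(w)/\kappa$. Moreover, $D(\bar w^1,\bar q)\le H(e_1+|Z(w)-Z(\bar q)|)$. With $H'=17H/\kappa$, we obtain

$$D(w,\bar q)\le H'\|\xi(w)-\xi(\bar q)\|_\infty+\lambda^KR.$$

Both $D(q,\bar q)$ and $\|\xi(q)-\xi(\bar q)\|_\infty$ are at most $\lambda^KR$, so

$$D(w,q)\le H'\|\xi(w)-\xi(q)\|_\infty+(H'+2)\lambda^KR.$$

Since $H'=CK^{\beta_0+1}$, some $K\le C\ln(3R/r)$ makes the last term at most $r/2$. Then $D(w,q)\ge r$ implies $\|\xi(w)-\xi(q)\|_\infty\ge r/(2H')$. This proves the lemma with $\beta=\beta_0+1$. ■

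*Proof of Theorem 1:* Lemma 1 applies to every consistent plant, which gives the upper bound.

For the lower bound, run the true plant in parallel with the system of Lemma 2, whose state is denoted $\tilde x$. Use the norm $\max\{\|x\|,\|\tilde x\|_\infty\}$ and the two output maps

$$h^\pm(x,\tilde x)=h(x)\pm(1-\theta)\big(\delta(r)-\|\tilde x-\xi(q)\|_\infty\big)_+.$$

Both plants belong to $\mathcal S_{n+2}$. Every $w\in\mathcal W_{\mathcal D}$ has $D(w,q)\ge r$, so the added term vanishes there and both plants are consistent. Their outputs at $q$ are $f(q)\pm(1-\theta)\delta(r)$. ■

*Proof of Theorem 2:* The graded experiment of depth $M$ has length at most $\exp(adM^2/2+(m+1)M)$. By (9), it fits in $T$ steps for $M=\lfloor J_T\rfloor-B$ with $B$ a large constant. For every $q$, some recorded regressor has its $j$th entry within $\Delta\lambda^{M-j}$ of $q_j$ for all $j\le M$. Hence

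$$r_{\mathcal D}(q)\le M\Delta\lambda^{M-1}+\lambda^MR\le CJ_T\,\omega(T).$$

For the lower bound, (11) and $\Gamma(1+t)\ge(t/e)^t$ give

$$\ln(1/P_J)\ge\frac{ad}2J^2+dJ\ln J-CJ.$$

Take $J=\lceil J_T-(\ln J_T)/a\rceil+B$, with a new constant $B$. Then

$$\frac{ad}2J^2\ge\ln T-dJ_T\ln J_T+adBJ_T,\qquad dJ\ln J=dJ_T\ln J_T-O(\ln^2J_T).$$

For $B$ large enough and all large $T$, it follows that

$$(T+1)P_J\le\frac1{4(J+1)},\qquad\alpha\lambda^J\ge cJ_T\,\omega(T),\qquad J+1\le J_T.\tag{13}$$

Now apply (12) and $\mathcal S_2\subset\mathcal S_n$. In addition, for any $T+1$ regressors some plant (10) vanishes at all of them. By Lemma 1, some query is at distance at least $\alpha\lambda^J$ from them. ■

*Lemma 5:* If $n=1$ and $L_y=0$, every state in $X(\mathcal W)$ has the form $X(u^1,u^2,u^3,u^4,u^3,u^4,\dots)$ for some $u^1,\dots,u^4\in\mathcal U$.

*Proof:* The sets $X(\mathcal W)=[x_-,x_+]$ and $\mathcal E=\{X(u,u',u,u',\dots)\}=[e_-,e_+]$ are intervals, being continuous images of compact connected sets. So is the two-step image $\mathcal E'$ of $\mathcal E$, which is the set described in the statement. Since $\mathcal E\subset F(\mathcal E\times\mathcal U)$, we have $F(\mathcal E\times\mathcal U)\subset\mathcal E'$.

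Every one-step or two-step transition map is a contraction with its fixed point in $\mathcal E$. It therefore strictly decreases points above $e_+$ and strictly increases points below $e_-$. Thus a point of $X(\mathcal W)$ sent to $x_+$ in one or two steps is at most $e_+$, and a point sent to $x_-$ is at least $e_-$.

Write $x_+=F(x,u)$ and $x_-=F(x',u')$ with $x,x'\in X(\mathcal W)$. If $x\ge e_-$, then $x\in\mathcal E$ and $x_+\in\mathcal E'$. Otherwise, $x$ lies between $x_-$ and the fixed point $e'$ of $F(\cdot,u')$. The intermediate value theorem gives $x''$ between $x'$ and $e'$ with $F(x'',u')=x$. We have $x''\ge e_-$ because $x',e'\ge e_-$, and $x''\le e_+$ because $x''$ reaches $x_+$ in two steps. Again $x_+\in\mathcal E'$. By symmetry $x_-\in\mathcal E'$, so $\mathcal E'=X(\mathcal W)$. ■

*Proof of Theorem 3.1:* Rescale the state so that its norm is the absolute value. Take a grid $\mathcal G\ni0$ with $\rho$-radius $\eta$ and $|\mathcal G|\le C\eta^{-d}$, and let $M=\lceil\ln(R/\eta)/a\rceil$.

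Form the regressors of Lemma 5 with entries in $\mathcal G$, and replace all entries beyond lag $M$ by zero. They give a list $\mathcal A$ of at most $|\mathcal G|^4$ states, including the rest state. The learner can reach each of them with one reset and $M$ inputs. Every state in $X(\mathcal W)$ is within $\eta'=2\eta/(1-\lambda)$ of $\mathcal A$.

For a word $t\in\mathcal G^k$, let $Y_t(x)$ be the output after applying $t$ from $x$. This function is $\lambda^k$-Lipschitz. Construct sets of test words $\mathcal T_k\subset\mathcal G^k$, $k\le M$, as follows. The set $\mathcal T_0$ contains the empty word. Given $\mathcal T_k$, measure $Y_{ut}(s)$ for all $u\in\mathcal G$, $t\in\mathcal T_k$, and $s\in\mathcal A$. For each pair in $\mathcal A$, put into $\mathcal T_{k+1}$ one such word $ut$ that maximizes the difference of the two outputs. Then $|\mathcal T_k|\le|\mathcal A|^2$, and the whole experiment takes $O(M^2\eta^{-13d})$ steps.

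Let $\delta_k(x,x')$ and $\hat\delta_k(x,x')$ be the maxima of $|Y_t(x)-Y_t(x')|$ over $\mathcal G^k$ and $\mathcal T_k$, respectively. Let $\epsilon_k$ be the supremum of $\delta_k-\hat\delta_k$ on $X(\mathcal W)^2$, so that $\epsilon_0=0$. For $s,s'\in\mathcal A$,

$$\delta_{k+1}(s,s')=\max_{u\in\mathcal G}\delta_k(F(s,u),F(s',u))\le\hat\delta_{k+1}(s,s')+\epsilon_k.$$

Approximating arbitrary states by elements of $\mathcal A$ gives $\epsilon_{k+1}\le\epsilon_k+4\lambda^{k+1}\eta'$. Hence $\epsilon_k\le C\eta$.

For $k<M$, the measurements determine an element $\pi_k(s,u)\in\mathcal A$ that minimizes $\hat\delta_k(F(s,u),\cdot)$. The minimum is at most $\eta'$, so

$$\delta_k(F(s,u),\pi_k(s,u))\le C\eta.\tag{14}$$

Given $q$, round its $M$ most recent inputs to $t_1,\dots,t_M\in\mathcal G$, oldest first. Start at the rest state $s_0$, set $s_i=\pi_{M-i}(s_{i-1},t_i)$, and predict the measured value $h(s_M)$. Rounding and truncation cost at most $\eta'$. By (14), each of the $M$ substitutions changes the final output by at most $C\eta$. The error is therefore at most $CM\eta$, and $\eta=T^{-2/(27d)}$ proves the claim. ■

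*Proof of Theorem 3.2:* Let $J\ge2$ and draw $b_1,\dots,b_J$ independently and uniformly from $\mathcal U$. Set $z_0=0$, $z_j=\lambda z_{j-1}+L_1b_{j,1}$, and $\tau=\min\{L_1,1\}/(8J^2)$. Given the earlier draws, $z_j$ has density at most $1/L_1$. Hence $z_0,\dots,z_J$ are $\tau$-separated with probability at least $3/4$. If they are not, use the zero plant.

Otherwise, put $\tau'=\tau/(4+2L_1)$ and $o_j=(z_{j-1},b_j)$. With $|\cdot|$ the Euclidean norm, let $\chi(t)=\exp(1-1/(1-|t|^2))$ for $|t|<1$ and $\chi(t)=0$ elsewhere. This function is smooth, and $\chi(t)\le(1-|t|^2)_+$. The supports in the sum

$$\phi(z,u)=1-\sum_{j=1}^J\chi\big(((z,u)-o_j)/\tau'\big)$$

are disjoint. Thus $0\le\phi\le1$ and $\phi(o_j)=0$. If $\phi<1$, the argument is within $\tau'\sqrt\phi$ of some $o_j$.

Let $\lambda'=\lambda/2$, $\kappa=c_1(\tau')^\nu$, $\delta=\kappa(\lambda')^J$, and $q=(b_J,\dots,b_1,0,\dots)$. Consider

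$$z^+=\lambda z+L_1u_1,\qquad s^+=\lambda's+\kappa\phi(z,u),\qquad y=\pm c_1\delta^\nu\chi\big(((z,s)-\xi(q))/\delta\big),$$

where $\xi=(Z,S)$ is the state map. For a small $c_1\in(0,1]$, independent of $J$, this plant satisfies (3) and the derivative bounds. Also, $Z(q)=z_J$ and $S(q)\le2\delta$.

Suppose that $f(w)\ne0$. Then $|Z(w)-z_J|\le\tau'$ and $S(w)\le3\delta$. For $2\le j\le J$ and $l=J+1-j$, the latter bound gives

$$\phi(Z(\sigma^lw),w_l)\le3(\lambda')^j<1.$$

Hence $(Z(\sigma^lw),w_l)$ is within $\tau'$ of some $o_i$, and $|Z(\sigma^{l-1}w)-z_i|\le(1+L_1)\tau'$. If $|Z(\sigma^{l-1}w)-z_j|\le\tau'$, separation forces $i=j$, and then $|Z(\sigma^lw)-z_{j-1}|\le\tau'$. Downward induction from $j=J$ gives

$$|w_{J+1-j}-b_j|\le\tfrac12\,2^{-j/2},\qquad2\le j\le J.$$

For fixed $w$, this event has probability at most $2^{-J^2/4}$.

Choose $J=O(\sqrt{\ln T})$ with $(T+1)2^{-J^2/4}\le1/4$. The argument for (12) bounds the minimax error below by $c_1\delta^\nu/2\ge\exp(-C_\nu\sqrt{\ln T})$. ■

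*Proof of Theorem 4:* Devote $T_1=\lceil T\omega(T)\rceil$ steps to the experiment of Theorem 2. Since $\sqrt{\ln T_1}\ge\sqrt{\ln T}-C$, the resulting uniform error is $\mu\le C\sqrt{\ln T}\,\omega(T)$.

Consider the sequence that follows the experiment and then copies an optimal input sequence from time $T_1$ on. Its excess cost is at most $(R+\Delta)T_1+R/(1-\lambda)$. Minimizing the predicted cost over the remaining horizon loses at most a further $2T\mu$. This proves part 1.

For part 2, use (10) with random $b_1,\dots,b_J$ and $J$ as in (13), and add $y^{\rm ref}-\alpha$ to its output. The stage cost is then $\alpha-f(w)$, where $f$ is the map of Lemma 3. Put $\varepsilon=\alpha\lambda^J$. Repeating $b_0,\dots,b_J$ saves at least $\varepsilon T/(2(J+1))$ relative to $\alpha T$.

A controller saves nothing unless its run on the constant plant $y=y^{\rm ref}-\alpha$ visits a regressor with $f>0$. By (13), this has probability at most $1/(4(J+1))$, and the saving never exceeds $\varepsilon T$. The regret averaged over the plants is therefore at least $\varepsilon T/(4(J+1))\ge cT\omega(T)$. ■

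## References

[1] J. M. Manzano, D. Muñoz de la Peña, J.-P. Calliess, and D. Limon, "Componentwise Hölder inference for robust learning-based MPC," *IEEE Trans. Autom. Control*, vol. 66, no. 11, 2021, doi: 10.1109/TAC.2021.3056356.

[2] J. M. Manzano, D. Limon, D. Muñoz de la Peña, and J.-P. Calliess, "Robust learning-based MPC for nonlinear constrained systems," *Automatica*, vol. 117, 2020, Art. no. 108948.

[3] L. Bold, I. Schimperna, K. Worthmann, and J. Köhler, "Exponential stability of data-driven nonlinear MPC based on input/output models," 2026, arXiv:2603.16808.

[4] A. Sukharev, "Optimal method of constructing best uniform approximations for functions of a certain class," *USSR Comput. Math. Math. Phys.*, vol. 18, no. 2, pp. 21–31, 1978.

[5] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, no. 6, pp. 957–975, 2004.

[6] J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, and J. Maciejowski, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," *Automatica*, vol. 122, 2020, Art. no. 109216.

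[7] J. W. Huang, S. Roberts, and J.-P. Calliess, "Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise," 2023, arXiv:2310.07039.

[8] I. Ziemann, H. Sandberg, and N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," in *Proc. Conf. Learn. Theory*, 2022.

[9] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, no. 11, pp. 1150–1161, 1985.

[10] G. Bainier, A. Chaillet, R. Sepulchre, and A. Franci, "State-space fading memory," 2026, arXiv:2603.23814.

[11] M. A. Dahleh, E. D. Sontag, D. N. C. Tse, and J. N. Tsitsiklis, "Worst-case identification of nonlinear fading memory systems," *Automatica*, vol. 31, no. 3, pp. 503–508, 1995.

[12] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," 2024, arXiv:2407.01250.

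[13] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. Math.*, vol. 142, no. 3, pp. 611–625, 1995.

[14] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton, NJ, USA: Princeton Univ. Press, 1956, pp. 129–153.

[15] A. Krishnamurthy, A. Agarwal, and J. Langford, "PAC reinforcement learning with rich observations," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[16] D. Angluin, "A note on the number of queries needed to identify regular languages," *Inf. Control*, vol. 51, no. 1, pp. 76–87, 1981.
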